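# How Many Generator Columns Does the Inverse Cholesky Factor of a Spline Kernel Matrix Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse Cholesky factor of a regularized spline kernel matrix of order $p$ has an exact generator representation with $p$ columns. We ask how many columns are needed if the generators suffer worst-case relative perturbations of size $u$, and each column of the factor must be recovered with relative error $O(u)$. The exponent range is unrestricted. For fixed $p\ge2$ and $u\to0$, the worst case over the knots and the regularization parameter lies between $(\lfloor p/2\rfloor-o(1))\log_2\log(1/u)$ and $(3p+o(1))\log_2\log(1/u)$. The lower bound covers all generators, exact or approximate. The upper bound holds for every nonsingular lower-triangular matrix of quasiseparability rank $p$, whatever its size. We also show that no bounded number of columns suffices for one cubic smoothing spline with equidistant knots.

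## 1 Introduction

Smoothing spline regression of order $p$ with knots $0<x_1<\dots<x_n$ leads to computations with $K+\lambda I$, where $\lambda>0$ and

$$K_{ij}=\int_0^{\min(x_i,x_j)}\frac{(x_i-\tau)^{p-1}(x_j-\tau)^{p-1}}{(p-1)!^2}\,d\tau. \tag{1}$$

Andersen & Chen [1] proved that $K$ is semiseparable and derived algorithms whose cost is linear in $n$. Their theorem 2 shows that if $K+\lambda I=LL^T$ is a Cholesky factorization, then

$$\mathbf{tril}(L^{-1},-1)=\mathbf{tril}(YZ^T,-1),\qquad Y,Z\in\mathbf R^{n\times q}, \tag{2}$$

with $q=p$. From the generators $Y$ and $Z$ they compute the squared column norms of $L^{-1}$, which enter generalized cross validation and credible intervals. They also caution that (2) may call for high precision, and Shen et al. [12] found an example, with a related kernel, in which rounding the generators destroys all accuracy.

These observations concern one pair of generators. One could try to repair (2) by changing the basis, by settling for an approximate identity, or by adding columns. Our purpose is to determine how far such repairs can go.

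Let $u$ be the unit roundoff, suppose that we accept a relative error $\Gamma u$ in each column, and put

$$R=\frac{\log(1/u)}{\log\Gamma},$$

so that a fraction $1/R$ of the digits may be lost. We show that when $p\ge2$ and $\Gamma$ and $R$ exceed constants depending on $p$, the worst-case number of columns is within an absolute constant factor of $p\log R$. In particular, every fixed number of columns loses a positive fraction of the digits.

Section 2 defines the error model and reviews related work. We prove the lower bound in section 3, using clustered knots and a small $\lambda$, and give the matching construction in section 4. Section 5 contains an example with equidistant knots, and section 6 concludes.

## 2 Background and related work

### 2.1 Notation

The strictly lower-triangular part of $A$ is $\mathbf{tril}(A,-1)$, and $e_j$ is the $j$th unit vector. Absolute values of vectors and matrices, and inequalities between them, are elementwise. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum norm and the matrix norm it induces. A lower-triangular matrix $A$ has quasiseparability rank at most $p$ if every block $A(t+1{:}n,\,1{:}t)$ has rank at most $p$. By (2), this holds for $L^{-1}$.

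### 2.2 Generators in finite precision

**Definition 1.** Let $A$ be lower triangular and nonsingular, and let $0<u<1$. The error of $Y,Z\in\mathbf R^{n\times q}$ in column $j$ is

$$\mathrm{err}_j(A,Y,Z)=\frac{\big\|\mathbf{tril}\big(|A-YZ^T|+u|Y||Z|^T,-1\big)e_j\big\|}{\|Ae_j\|}.$$

The attainable accuracy with $q$ columns is $\mathcal E_q(A,u)=\inf_{Y,Z}\max_j\mathrm{err}_j(A,Y,Z)$.

Thus $\mathrm{err}_j$ is the largest relative error in column $j$ when each entry of $Y$ undergoes a relative perturbation of size at most $u$. The diagonal is stored separately. Perturbing $Z$ as well changes the error by a factor of at most three. The model ignores overflow and underflow, and it gives no credit for fortunate roundings.

*Remark.* Lower bounds on $\mathcal E_q$ also apply to representations $A_{ij}\approx y_i^TD_{i-1}\cdots D_{j+1}z_j$ with diagonal $q\times q$ matrices $D_t$. After an arbitrarily small change, these matrices are nonsingular and can be absorbed into $y_i$ and $z_j$. This includes sums of $q$ rank-one Givens-vector representations.

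### 2.3 Related work

Vandebril et al. [13] described the numerical weaknesses of generators and proposed the Givens-vector representation. The work closest to ours is that of Shen et al. [12], who traced the failure of (2) in their example to ill-conditioned inner products and derived alternative algorithms. Paltorp et al. [9] use full $p\times p$ transition matrices, to which our lower bounds do not apply. We know of no earlier accuracy bound that holds for all generators with a given number of columns.

Definition 1 is modeled on the approximate diagonalization problem of Davies [3], which balances a perturbation against a condition number. Recursive bisection, as in hierarchical matrices [5], leads to accurate generators with $O(p\log n)$ columns. Section 4 removes the dependence on $n$, starting from a standard realization of Dewilde & van der Veen [4].

Section 3 sums an information count over dyadic scales, an idea familiar from lower bounds for circuits [11] and data structures [10]. Lemma 4 is a numerical relative of the fact that $q$ bipartite graphs cannot cover a complete graph with more than $2^q$ vertices [6]. The filtering view of splines that we use is classical [8, 14].

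## 3 A lower bound for the spline kernel

We begin with our main result.

**Theorem 1.** *For each $p\ge2$ there is a constant $C_p$ with the following property. Let $\Gamma\ge2$, $R\ge2$, and $u=\Gamma^{-R}$. There exist $n\le pR$ distinct knots in $(0,1)$ and $\lambda>0$ such that the Cholesky factor of $K+\lambda I$ satisfies $\mathcal E_q(L^{-1},u)>\Gamma u$ whenever*

$$q\le\lfloor p/2\rfloor\,(\log_2R-\log_2\log_2R-C_p).$$

The proof uses matrices whose far entries follow a low-rank pattern that would be very large if it were continued to the diagonal. We first show that such a pattern requires many columns, and then we find it in $L^{-1}$.

### 3.1 A counting argument

**Lemma 1.** *Let $N=2^\nu$ with $\nu\ge2$, and let $\Lambda\ge1$. For $m=1,\dots,N$, let $Y_m,Z_m\in\mathbf R^{r\times q}$, and let $P_m,Q_m\in\mathbf R^{r\times r}$ be nonsingular. Suppose that*

*(a) $\||Y_m||Z_l|^T\|_\infty\le1$ for $l\le m$,*

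*(b) $\|Y_mZ_l^T-P_mQ_l\|_\infty\le u$ and $\|(P_mQ_l)^{-1}\|_\infty\le\Lambda$ for $l<m$,*

*(c) $\|(P_mQ_m)^{-1}\|_\infty\le1/4$ for all $m$.*

*If $0<u\le(11r^2N^6\Lambda)^{-\nu}$, then $q>r(\nu-2)$.*

*Proof.* We run a recursion in fixed-point arithmetic, show that its input can be recovered from certain low-order digits, and count those digits.

*Scaling.* Let $\omega_k(t)$ be the larger of $\max_{m\ge t}\|Y_me_k\|_\infty$ and a small positive constant. Put $\Omega_t=\mathbf{diag}(\omega_1(t),\dots,\omega_q(t))$. By (a), if the constant is small enough, all entries of $\hat Y_t=Y_t\Omega_t^{-1}$ and $\hat Z_t=Z_t\Omega_t$ lie in $[-1,1]$. For $s\le t$, define

$$\delta_k(s,t)=\frac{\omega_k(t)}{\omega_k(s)}\in(0,1],\qquad f(s,t)=\sum_{k=1}^q\log\max\{1,W\delta_k(s,t)\},\qquad W=\frac{rN}{u},$$

and set $f(s,t)=0$ for $t>N$.

*The recursion.* Fix $\ell\in\{1,2,4,\dots,N/2\}$ and $s\in\{1,\dots,\ell\}$, and consider only the times $s,s+\ell,\dots,s+N-\ell$. At each time but the last, choose an input $v_t\in[0,1]^r$ whose entries are multiples of $\theta=11qN\Lambda u$. Let $w_s=0$, and obtain $w_{t+\ell}$ by rounding each entry of

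$$\Omega_{t+\ell}\Omega_t^{-1}(w_t+\hat Z_t^Tv_t)$$

to a nearest multiple of $u$. The accumulated rounding error is at most $Nu/2$ per entry. With $\sigma_t=\sum_{l<t}Q_lv_l$, assumption (b) therefore gives

$$\|\hat Y_tw_t-P_t\sigma_t\|_\infty\le2qNu. \tag{3}$$

At the last time, record $w_t$. At every other time $t>s$, record the integers $w_{t,k}/u$ modulo $M_{t,k}=\lceil2/\delta_k(t,t+\ell)\rceil$.

*The record determines the inputs.* Let $\Delta$ denote the difference between two runs with the same record. Suppose that $\Delta w_{t+\ell}=0$, as is true when $t+\ell$ is the last time. Then

$$|\Delta w_{t,k}+(\hat Z_t^T\Delta v_t)_k|\le u/\delta_k(t,t+\ell)\le M_{t,k}u/2.$$

Since $\Delta w_{t,k}$ is a multiple of $M_{t,k}u$, it follows that

$$|\Delta w_t|\le2|\hat Z_t^T\Delta v_t|. \tag{4}$$

Hence $\|\hat Y_t\Delta w_t\|_\infty\le2\|\Delta v_t\|_\infty$ by (a). Now

$$\Delta v_t=(P_{t+\ell}Q_t)^{-1}P_{t+\ell}\Delta\sigma_{t+\ell}-(P_tQ_t)^{-1}P_t\Delta\sigma_t,$$

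so (b), (c), and (3) yield

$$\|\Delta v_t\|_\infty\le4qN\Lambda u+\tfrac12\|\Delta v_t\|_\infty+qNu.$$

This implies $\|\Delta v_t\|_\infty<\theta$. Thus $\Delta v_t=0$, and $\Delta w_t=0$ by (4). Backward induction shows that all inputs agree.

*Counting.* Write $\delta=\delta_k(t-\ell,t)$ and $\delta'=\delta_k(t,t+\ell)$. We have $|w_{t,k}|\le2rN\delta+u/2$, so $w_{t,k}$ has at most $6\max\{1,W\delta\}$ possible values. The number of possible residues is at most

$$\min\{6\max\{1,W\delta\},\,3/\delta'\}\le6\,\frac{\max\{1,W\delta\}}{\max\{1,W\delta\delta'\}}.$$

The logarithm of the number of possible records at time $t$ is therefore at most $f(t-\ell,t)-f(t-\ell,t+\ell)+q\log6$. This includes the last time. Each input has at least $\theta^{-r}$ possible values. Summing over $s$, we obtain

$$(N-\ell)\big(r\log(1/\theta)-q\log6\big)\le F(\ell)-F(2\ell),\qquad F(\ell)=\sum_{t=1}^Nf(t,t+\ell).$$

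We now sum over $\ell$. Since $\sum_\ell(N-\ell)\ge(\nu-1)N$ and $F(1)\le Nq\log W$,

$$(\nu-1)\big(r\log(1/\theta)-q\log6\big)\le q\log(rN/u).$$

If $q\le r(\nu-2)$, then $q\le rN$ and $q\log6\le3r\log N$, and consequently

$$\log(1/u)\le(\nu-1)\log(11rN^5\Lambda)+(\nu-2)\log(rN)<\nu\log(11r^2N^6\Lambda).$$

This contradicts the assumption on $u$. □

### 3.2 Clustered knots

Let $X$ be the $(p-1)$-fold integrated Wiener process, whose covariance is (1), and let $r=\lfloor p/2\rfloor$. For small $h>0$, consider $N$ groups of $p$ observations, where group $m$ is

$$X(m-rh),\ \dots,\ X(m-h),\ X(m),\ X'(m),\ \dots,\ X^{(p-r-1)}(m). \tag{5}$$

Let $A$ be the inverse Cholesky factor of their covariance matrix. Let $A[m,l]$ be its block in the last $r$ rows of group $m$ and the first $r$ columns of group $l$. Since $2r\le p$, this block lies strictly below the diagonal even when $m=l$.

**Lemma 2.** *There are $C\ge1$ and $h_0>0$, depending only on $p$, such that the following holds for $0<h\le h_0$. The first $r$ columns of $A$ in each group have norm at most $Ch^{1-p}$. Moreover, there are nonsingular $P_m,Q_m$ with $\|(P_mQ_m)^{-1}\|_\infty\le Ch^p$ for all $m$ and*

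$$A[m,l]=P_mQ_l,\qquad\|(P_mQ_l)^{-1}\|_\infty\le h^{-p(m-l-1)},\qquad l<m.$$

We defer the proof to appendix A.

*Proof of theorem 1.* Let $h=c/\Gamma$ with $c=\min\{h_0,1/(8rC^2)\}$. Let $N=2^\nu$ with $\nu=\lfloor\log_2R-\log_2\log_2R-C'\rfloor$, where $C'\ge0$ is chosen below, and put $C_p=C'+3$. There is nothing to prove if $\nu<2$.

Suppose that $\mathrm{err}_j(A,Y,Z)\le2\Gamma u$ for the first $r$ columns of every group. Put $\mu=2r\Gamma Ch^{1-p}$, so that $\mu Ch^p\le1/4$ and $\mu\le h^{-p}$. Let $Y_m$ consist of the last $r$ rows of $Y/\mu$ in group $m$, and let $Z_m$ consist of the first $r$ rows of $Z$ in that group. With $P_m/\mu$ in place of $P_m$, conditions (a)–(c) of lemma 1 hold with $\Lambda=h^{-pN}$. Since $\nu N\le2^{-C'}R$, a sufficiently large $C'=C'(p)$ ensures that

$$\nu\log(11r^2N^6\Lambda)\le R\log\Gamma=\log(1/u).$$

Hence $q>r(\nu-2)\ge r(\log_2R-\log_2\log_2R-C_p)$.

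It remains to pass to distinct knots and $\lambda>0$. Replace the last $p-r$ observations in (5) by $X(m+k\omega)$, $0\le k<p-r$. Converting these values to scaled divided differences is a lower-triangular transformation with positive diagonal. It fixes the first $r$ unit vectors of each group, and so it preserves the corresponding columns of the inverse Cholesky factor. As $\omega\to0$, the transformed covariance matrix tends to that of (5).

We may therefore choose $\omega$, and then $\lambda$, so that these columns of $L^{-1}$ agree with those of $A$ to relative error $u/8$. If $\mathcal E_q(L^{-1},u)\le\Gamma u$, there are then generators as supposed above. Finally, shrinking the knots into $(0,1)$ multiplies $K$ by a constant. Scaling $\lambda$ by the same constant leaves $\mathcal E_q$ unchanged. □

## 4 A matching construction

We now show that the order of growth in theorem 1 is correct.

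**Theorem 2.** *Let $A$ be lower triangular and nonsingular with quasiseparability rank at most $p$. Let $\Gamma\ge81p^44^p$, $R\ge1$, and $u=\Gamma^{-R}$. Then $\mathcal E_q(A,u)\le\Gamma u$ whenever*

$$q\ge3p\log_2R+96p^3.$$

### 4.1 Systems and strands

A *system* of dimension $d\le p$ on an integer interval $\mathcal I$ consists of $d$-dimensional Euclidean spaces $\mathcal X_t$, contractions $T_t:\mathcal X_{t-1}\to\mathcal X_t$, vectors $b_t\in\mathcal X_t$, and functionals $c_t$ such that

$$\sum_{i\in\mathcal I,\ i\ge t}(c_i\Phi(i,t)x)^2\le\|x\|^2,\qquad\Phi(i,t)=T_i\cdots T_{t+1}, \tag{6}$$

for all $t$ and $x\in\mathcal X_t$. Its *array* has entries $c_i\Phi(i,j)b_j$ for $j\le i$.

Column scaling does not affect $\mathcal E_q$, so we assume that $\|Ae_j\|=1$. Let $O_t$ contain an orthonormal basis for the range of $A(t+1{:}n,1{:}t)$, padded with zeros to $p$ columns. Let $c_t$ be its first row and $O_t'$ the remaining rows. Set $T_t=O_t^TO_{t-1}'$ and $b_t=O_t^TA(t+1{:}n,t)$. Since $O_{t-1}'=O_tT_t$, this is a system on $[1,n-1]$ with $\|b_t\|\le1$ and array $A_{i+1,j}$.

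A *strand* is an interval with two vectors $y,z$ indexed by it. It contributes $y_iz_j$ to the pairs $j\le i$ in the interval. The *load* of a family of strands at $\tau$ is the number of its intervals that contain $\tau$.

A family of load at most $q$ splits greedily into $q$ classes of disjoint intervals. In each class, multiply the vectors $y$ and $z$ of the $k$th strand from the left by $\zeta^k$ and $\zeta^{-k}$, and concatenate them to form one column of $Y$ and of $Z$. Products between different strands tend to zero below the diagonal as $\zeta\to0$. It is therefore enough to construct strands.

Fix $0<\varepsilon<1$. For $s\le t$, let $a(s,t)=a(t,s)$ be the number of singular values of $\Phi(t,s)$ that are at least $\varepsilon$. This number cannot increase when $[s,t]$ grows. *Cutting* an interval at $t$ produces two subintervals and the *rectangle* of array entries with $j<t\le i$.

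**Lemma 3.** *Suppose that all $\|b_j\|\le\beta$. The rectangle $M$ of a cut at $t$ has an approximation $\widetilde M$ with $\|(M-\widetilde M)e_j\|\le2p\varepsilon\beta$ that is a sum of at most $2p$ strands within the interval being cut. Their load at $\tau$ is at most $2a(\tau,t)$, and column $j$ of each has norm at most $\|\widetilde Me_j\|$.*

*Proof.* Let $\Pi_t=\Pi_t'=I$. For $j<t$, let $\Pi_j$ project orthogonally onto the span of the left singular vectors of $\Pi_{j+1}\Phi(t,j)$ with singular values at least $\varepsilon$. For $i>t$, define $\Pi_i'$ likewise from the right singular vectors of $\Phi(i,t)\Pi_{i-1}'$. Both sequences have nested ranges, and hence each changes at most $p$ times. Put

$$\widetilde M_{ij}=c_i\Phi(i,t)\Pi_i'\Pi_j\Phi(t,j)b_j.$$

By (6), each change of a projector alters a column by at most $\varepsilon\beta$ in norm. This proves the error bound.

The columns of $\widetilde M$ up to $j$ have rank at most $a(j,t)$, and the rows from $i$ onward have rank at most $a(i,t)$. Write $\widetilde M=UV$, where $U$ has orthonormal columns and $V$ has full row rank. We can then choose orthonormal bases $(f_k)$ and $(g_k)$ such that $f_k^TVe_j=0$ for $k>a(j,t)$ and $e_i^TUg_k=0$ for $k>a(i,t)$. We have

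$$\widetilde M=\sum_kU\Big(\sum_{l\ge k}g_lg_l^T\Big)f_kf_k^TV+\sum_kUg_kg_k^T\Big(\sum_{l>k}f_lf_l^T\Big)V.$$

The two terms with index $k$ are strands on the interval where $a(\tau,t)\ge k$. Their $j$th columns have norm at most $\|Ve_j\|=\|\widetilde Me_j\|$. □

### 4.2 The recursion

*Proof of theorem 2.* Put

$$\kappa=8p^2,\qquad m=\lceil\kappa^{-1}\log_2R\rceil+1,\qquad\gamma=\Gamma^{1/(2p)},\qquad\varepsilon=\gamma^{-2^{\kappa m}/p}.$$

Since $2^{\kappa m}\ge4p^2R$, we have $\varepsilon\le u^2$.

For $\mathcal J=[s,t]$, let $\sigma_k(\mathcal J)$ be the singular values of $\Phi(t,s)$ in decreasing order, and let $S_k(\mathcal J)=-\log_\gamma(\sigma_1\cdots\sigma_k)$. Each $S_k$ is nonnegative, monotone under inclusion, and superadditive under concatenation. Let $\ell_k(\mathcal J)$ be the least $\ell\in\{0,\dots,m\}$ with $S_k(\mathcal J)\le2^{\kappa\ell}$, or $m+1$ if there is none. Then

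$$\sigma_k(\mathcal J)\ge\varepsilon\quad\Longrightarrow\quad\ell_k(\mathcal J)\le m. \tag{7}$$

Assign to a system on $\mathcal I=[s,e]$ the potential $\sum_{k=1}^d(\ell_k(\mathcal I)+1)\le p(m+2)$. Each case below produces strands and replaces the system by systems of smaller potential on disjoint intervals. The load added at any $\tau$ will be at most $3\kappa$ times the decrease in the potential of the system containing $\tau$. We stop at dimension zero.

*Case 1: $\ell_1(\mathcal I)=0$.* Let $v$ and $\psi$ be leading right and left singular vectors of $\Phi(e,s)$, whose singular value is $\sigma\ge1/\gamma$. Put $v_t=\Phi(t,s)v$ and $\psi_t=\Phi(e,t)^T\psi$, so that $\psi_t^Tv_t=\sigma$. Remove the strand

$$y_i=c_iv_i,\qquad z_j=\psi_j^Tb_j/\sigma.$$

The remainder is the array of the system on the spaces $\psi_t^\perp$ with input vectors $b_j-z_jv_j$. These vectors, and the columns of the strand, have norm at most $2\gamma\|b_j\|$. The new singular values on $\mathcal I$ are $\sigma_2,\dots,\sigma_d$, so the potential decreases. The added load is one.

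*Case 2: $\ell_1(\mathcal I)=m+1$.* From left to right, cut off maximal pieces with $S_1\le2^{\kappa m}$. Each piece has smaller potential. If $t$ and $t'$ are the first points of consecutive pieces, then $a(t,t')=0$. By lemma 3, at most two rectangles add load at any point, so the added load is at most $4p$.

*Case 3: $1\le\ell_1(\mathcal I)\le m$.* Call $k$ active if $\ell_k(\mathcal I)\le m$. From left to right, divide $\mathcal I$ into maximal pieces on which $\ell_k\le\ell_k(\mathcal I)-1$ for every active $k$. By superadditivity, each $k$ causes fewer than $2^\kappa$ breaks. Separate the at most $p2^\kappa$ pieces by balanced bisection, which takes at most $\kappa+p$ rounds.

Then cut each piece $[s',e']$ into intervals $\mathcal J$ on which $a(\tau,s')$ and $a(\tau,e')$ are both constant. This takes at most $2p$ cuts per piece. Let $a_{\mathcal J}$ be the larger of the two constants. By lemma 3, the load added on $\mathcal J$ is at most

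$$2a_{\mathcal J}(\kappa+p)+4p^2\le3\kappa\max\{a_{\mathcal J},1\}.$$

For $k\le a_{\mathcal J}$ we have $\sigma_k(\mathcal J)\ge\varepsilon$. Thus $\ell_k(\mathcal J)<\ell_k(\mathcal I)$, by construction if $k$ is active and by (7) otherwise. The index $k=1$ is active, so the potential decreases by at least $\max\{a_{\mathcal J},1\}$.

The total load is consequently at most

$$q_0=3\kappa p(m+2)\le3p\log_2R+96p^3\le1/u.$$

To bound the error, note that all input vectors have norm at most $\beta=(2\gamma)^p=2^p\sqrt\Gamma$. A given column belongs to at most $3\kappa$ rectangles per step, and hence to at most $q_0$ in all. Its approximation error is at most $2pq_0\varepsilon\beta\le2p\beta u$.

For a fixed dimension $d$, these rectangles occupy disjoint rows of one array column, whose norm is at most $\beta$ by (6). The column also meets $p$ strands from case 1. The sum of the absolute values of all strands therefore has column norm at most

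$$2p(p\beta+2p\beta u)+p\beta\le7p^2\beta.$$

We conclude that $\mathcal E_q(A,u)\le9p^22^p\sqrt\Gamma\,u\le\Gamma u$. □

**Corollary 1.** *Fix $p\ge2$, and let $\mathcal E_q^*(u)$ be the supremum of $\mathcal E_q(L^{-1},u)$ over all $n$, all knots, and all $\lambda>0$.*

*(i) For fixed $\Gamma\ge81p^44^p$ and $u\to0$, the least $q$ with $\mathcal E_q^*(u)\le\Gamma u$ satisfies*

$$\lfloor p/2\rfloor-o(1)\le\frac{q}{\log_2\log(1/u)}\le3p+o(1).$$

*(ii) For every sufficiently large $q$ and all $u\le u_0(p,q)$,*

$$u^{1-2^{-6q/p}}\le\mathcal E_q^*(u)\le u^{1-2^{-q/(4p)}}.$$

*Proof.* Part (i) follows directly from theorems 1 and 2. For (ii), take $\Gamma=u^{-1/R}$, with $R=2^{6q/p}$ in theorem 1 and $R=2^{q/(4p)}$ in theorem 2. □

## 5 An example with equidistant knots

The need for an unbounded number of columns persists without clustered knots or a vanishing $\lambda$, although the loss that we prove is then only logarithmic.

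**Theorem 3.** *Let $p=2$, $x_i=i$, and $\lambda=1/144$. There is an absolute constant $c>0$ such that for every $q\ge1$ and $0<u<1$,*

$$\mathcal E_q(L^{-1},u)\ge c\,16^{-q}\,u\log(1/u)$$

*for all sufficiently large $n$.*

We need the following lemma.

**Lemma 4.** *Let $N=2^q$ and $y_m,z_m\in\mathbf R^q$ for $0\le m\le N$. If $|y_m^Tz_l-(m-l)|\le1/4$ for all $l<m$, then $|y_m|^T|z_m|>1/(16qN^2)$ for some $m$.*

*Proof.* Suppose not. Starting from $w_m=y_m$ for $1\le m\le N$, we modify these vectors while maintaining the following property. If $w_m$ has been modified $s$ times, then it has at most $q-s$ nonzero entries, $|w_m|\le2^s|y_m|$, and $|(w_m-y_m)^Tz_l|\le s/(4q)$ for $l<m$. In particular, $w_m^Tz_l\in[1/2,2N]$ for $l<m$, and $w_m\ne0$.

There are only $N-1$ nonempty supports, so some $w_m$ and $w_{m'}$ with $m<m'$ have the same support. Choose $t$ such that $|tw_{m'}|\le|w_m|$ and $w_m-tw_{m'}$ has smaller support. Then

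$$|t|/2\le|tw_{m'}^Tz_m|\le|w_m|^T|z_m|\le1/(16qN).$$

Replacing $w_m$ by $w_m-tw_{m'}$ changes $w_m^Tz_l$ by at most $2N|t|\le1/(4q)$ for $l<m$, so the property is maintained. The supports would thus shrink indefinitely, which is impossible. □

*Proof of theorem 3.* The matrix $K+\lambda I$ is the covariance of $X(1),\dots,X(n)$ observed in white noise. With $w=2-z-z^{-1}$, the second differences of the observations have spectral density

$$1-w/6+w^2/144=\big((z+10+z^{-1})/12\big)^2.$$

The state-space model of $X$ is controllable and observable. Hence its Kalman gain converges, and the limiting innovations filter is the causal whitening filter [2]. Consequently $(L^{-1})_{j+k,j}\to a_k$ as $j\to\infty$, where

$$\sum_{k\ge0}a_kz^k=a_0\frac{(1-z)^2}{(1-\rho z)^2},\qquad\rho=-5+2\sqrt6,\qquad a_0>0.$$

Thus $a_1\ne0$, and $a_k=(bk+b')\rho^k$ for $k\ge1$ with $b\ne0$. Every column of $L^{-1}$ has norm at most $\lambda^{-1/2}=12$.

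Suppose that $Y,Z$ have error at most $\Gamma u$ in every column. For large $n$, the fact that $a_1\ne0$ bounds $\Gamma$ below by a positive absolute constant. Let $N=2^q$ and $\ell=\lfloor\log(1/u)/(6N)\rfloor$. We may assume that $\Gamma\le\log(1/u)$ and that $\ell$ exceeds a large absolute constant, since the claim is otherwise immediate. Note that $|\rho|^{-N\ell}\le u^{-1/2}$.

Choose $j$ so large that the entries $(j+m\ell+1,\,j+l\ell)$ of $L^{-1}$, for $0\le l<m\le N$, are within $u$ of their limits. Put

$$y_m=\frac{Y^Te_{j+m\ell+1}}{b\ell\rho^{m\ell+1}},\qquad z_l=\rho^{l\ell}Z^Te_{j+l\ell}.$$

Since $\Gamma\sqrt u\le1$, we have $y_m^Tz_l=m-l+O(1/\ell)$ for $l<m$ and $|y_m|^T|z_m|=O(\Gamma/\ell)$, with absolute constants. Lemma 4 gives $\Gamma\ge c'\ell/(qN^2)\ge c\,16^{-q}\log(1/u)$. □

## 6 Conclusions

In exact arithmetic, $p$ generator columns represent the inverse Cholesky factor of a spline kernel matrix. In the model of definition 1 with $p\ge2$, losing at most a fraction $1/R$ of the digits takes on the order of $p\log R$ columns in the worst case, once $R$ and $\Gamma$ are large. Spline matrices are therefore as hard, up to a constant factor, as any matrices of the same quasiseparability rank.

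The leading constant remains undetermined. Theorem 2 is also an existence result with a large additive constant, and we have not analyzed the computation of its generators in working precision.

## A Proof of Lemma 2

All estimates below hold as $h\to0$, uniformly in $m$, $l$, and $N$.

*The filter.* Call $(f(t),\dots,f^{(p-1)}(t))$ the jet of $f$ at $t$, and let $J(t)$ be the jet of $X$. With $W$ the Wiener process,

$$J(m)=FJ(m-1)+\int_{m-1}^mg(m-\tau)\,dW(\tau),\qquad g_k(\sigma)=\frac{\sigma^{p-1-k}}{(p-1-k)!},\quad0\le k<p.$$

Here $F$ shifts the jet of a polynomial of degree less than $p$ by one unit. Let $\Sigma\succ0$ be the covariance of the integral. Let $E$ consist of the last $r$ columns of $I_p$, and put $D=\mathbf{diag}(h^{p-1},\dots,h,1)$ and $D_r=E^TDE$.

Let $\eta_m$ be the jet at $m$ of the polynomial of degree less than $p$ that interpolates (5). The difference $\chi_m=\eta_m-J(m)$ lies in the range of $E$. As a functional of $X$ it annihilates polynomials of degree less than $p$, so it is a stochastic integral over $[m-rh,m]$. Brownian scaling gives

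$$\operatorname{Cov}(\chi_m)=O(h),\qquad\operatorname{Cov}(\chi_m,\eta_m)=hD\Xi D,$$

where $\Xi$ depends only on $p$.

Let $\xi_m$ be the conditional mean of $J(m)$ given groups $1,\dots,m$, with $\xi_0=0$. The conditional covariance is dominated by $\operatorname{Cov}(\chi_m)$. Hence, given the earlier groups, $\eta_m$ has mean $F\xi_{m-1}$ and covariance $S_m\to\Sigma$, and

$$\xi_m=\eta_m-hD\Xi DS_m^{-1}(\eta_m-F\xi_{m-1}). \tag{8}$$

The matrix $A$ maps the observations to their normalized innovations. Those of group $m$ are

$$H_m(\eta_m-F\xi_{m-1}),\qquad H_m=\operatorname{chol}(US_mU^T)^{-1}U.$$

Here $U$ maps the jet of a polynomial to its Newton divided differences at the nodes of (5), the one of order $k$ multiplied by $k!$. Since $U\to I$, we have $H_m\to H=\operatorname{chol}(\Sigma)^{-1}$.

*The blocks.* Apply $A$ to a vector that equals $v\in\mathbf R^r$ in the first $r$ positions of group $l$ and vanishes elsewhere. Then $\eta_l=h^{1-p}ED_r\Theta v$, where $\Theta$ is the inverse of the matrix with entries $(-i)^k/k!$ for $i=r,\dots,1$ and $p-r\le k<p$. All other $\eta_m$ vanish. By (8),

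$$A[m,l]=O_mT_{m-1}\cdots T_{l+1}G_l,\qquad l<m,$$

where

$$O_m=-E^TH_mFE,\qquad T_m=hD_rE^T\Xi DS_m^{-1}FE,\qquad G_l=h^{1-p}D_r(I+O(h))\Theta.$$

Since $T_m=O(h)$, the innovations decay geometrically and have total norm $O(h^{1-p})\|v\|$. This proves the bound on the columns.

We verify below that $E^T\Sigma^{-1}FE$ and $E^T\Xi E$ are nonsingular. Because $H$ is lower triangular, $E^T\Sigma^{-1}=(E^TH^TE)E^TH$, and so $O_m^{-1}=O(1)$. Because $D=ED_rE^T+O(h^r)$,

$$T_m=hD_r(E^T\Xi E)D_r\big(E^TS_m^{-1}FE+O(h)\big).$$

Thus $\|T_m^{-1}\|_\infty=O(h^{1-2r})$, which is at most $h^{-p}$ for small $h$. Also $G_l^{-1}=O(h^{p-r})$. The matrices

$$P_m=O_mT_{m-1}\cdots T_1,\qquad Q_l=(T_l\cdots T_1)^{-1}G_l$$

therefore satisfy the assertions for $l<m$. Finally, $(P_mQ_m)^{-1}=G_m^{-1}T_mO_m^{-1}=O(h^p)$, since the leading factors $D_r$ of $G_m$ and $T_m$ cancel.

*The matrix $E^T\Sigma^{-1}FE$ is nonsingular.* Suppose that $\alpha=\Sigma^{-1}FEv$ satisfies $E^T\alpha=0$. On $[0,1]$, the function $s(t)=\operatorname{Cov}(X(t),\alpha^TJ(1))$ is a polynomial of degree less than $2p$. Its jets at $0$ and $1$ are $0$ and $FEv$, and $s^{(p)}(t)=\alpha^Tg(1-t)$ has a zero of order at least $r$ at $1$.

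Let $\pi$ be the polynomial of degree less than $p$ with jet $Ev$ at $0$. Then $s-\pi$ has zeros of order at least $p-r$ at $0$ and $p+r$ at $1$. Hence $s=\pi$, and comparing jets at $0$ gives $v=0$.

*The matrix $E^T\Xi E$ is nonsingular.* Rescale and translate a group so that its nodes are $-r,\dots,-1,0$. Let $\varrho_{d,i}(f)$ be the remainder at $-i$ of the Taylor expansion of $f$ about $0$ with $d$ terms. Then $E^T\eta=\Theta(\varrho_{p-r,i}(X))_i$ and $E^T\chi=\Theta(\varrho_{p,i}(X))_i$. The integral form of the remainder gives

$$\operatorname{Cov}(\varrho_{p,j}(X),X(t))=(-1)^p\frac{(t+j)_+^{2p-1}}{(2p-1)!},\qquad t\le0.$$

Applying $\varrho_{p-r,i}$, we find that $E^T\Xi E$ is a nonzero multiple of $\Theta M\Theta^T$, where

$$M_{ji}=\int_0^\infty(j-\sigma)_+^{p+r-1}(i-\sigma)_+^{p-r-1}\,d\sigma.$$

Order $i$ and $j$ increasingly. The Cauchy–Binet formula gives

$$\det M=\int_{0<\sigma_1<\dots<\sigma_r}\det\big[(j-\sigma_k)_+^{p+r-1}\big]\det\big[(i-\sigma_k)_+^{p-r-1}\big]\,d\sigma.$$

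Both determinants are nonnegative, because the kernel $(x-\sigma)_+^d$ is totally nonnegative for every integer $d\ge0$ [7]. When $k-1<\sigma_k<k$ for all $k$, both matrices are triangular with positive diagonal. Hence $\det M>0$. □
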